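# NECESSARY AND SUFFICIENT CONDITIONS FOR THE PERSISTENCE OF OPTIMAL CONTROLS UNDER REGULARIZATION OF HESSENBERG DIFFERENTIAL ALGEBRAIC EQUATIONS OF ARBITRARY INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems with mixed control-state constraints and a Hessenberg differential-algebraic equation (DAE) of index $k\ge2$, and replace the algebraic equation by a stiff linear law with a small parameter $\varepsilon$. For Lipschitz continuous KKT points satisfying rank conditions we ask when the local optimal value is recovered as $\varepsilon\to0$. A Legendre-Clebsch condition at all frequencies, with finitely many exceptions at each time, is necessary. Its strict form and positivity of the second variation are sufficient and give an error $O(\varepsilon)$. Stability of the fast dynamics is neither necessary nor sufficient. If the strict condition holds at the frequencies $0$ and $\infty$, where it does not depend on the law, then it holds at all frequencies for some law that uses no derivative of the constraint for even $k$ and one derivative for odd $k$. For a class of affine problems without mixed constraints, and undamped laws with separated frequencies, the condition degenerates. Up to a borderline case, optimality among nearby controls is then decided by one additional Riccati equation for each frequency.

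2010 *Mathematics Subject Classification.* 49K15, 49K40, 34A09, 34E15.

*Key words and phrases.* Optimal control, differential algebraic equation, Hessenberg form, regularization, singular perturbation, Legendre-Clebsch condition, Riccati equation.

## 1. Introduction

The aim of this paper is to decide whether an optimal control of a higher index DAE remains approximately optimal when the algebraic equation is enforced by a large but finite stiffness. The question concerns the validity of the model, since rigid joints and exactly followed paths idealize springs, dampers and high gain controllers. It also concerns computation, since such a regularization turns the DAE into an ordinary differential equation (ODE). Martens and Gerdts [16] give optimality conditions for Hessenberg DAEs of arbitrary index. These involve only the solutions of the DAE, and we shall see that they do not answer the question.

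Regularizations of DAEs without controls are studied in [14, 17]. For stiff undamped potentials, [22, 23, 7] show that normal vibrations exert an additional force; see [10] for continuum models. In [1] servo constraints are relaxed by moving them into an objective function.

Singularly perturbed optimal control of ODEs is surveyed in [15, 9]. It is classical that stability of the fast subsystem can be replaced by solvability of a fast Riccati equation. See [11] for nonlinear problems and their relation to descriptor systems, and [18] for indefinite linear-quadratic problems. That rapid oscillations can improve on the reduced problem is known from [13, 2]. Our frequency inequality is of the same type as the $\pi$-test for steady states in periodic control [4, 3]. Averaging of control systems with one fast angle is treated in [5]. We are not aware of matching necessary and sufficient conditions for nonlinear higher index problems with active mixed constraints, nor of predecessors of Theorems 4.4 and 5.2.

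Let $k\ge2$, $x=(x_1,\dots,x_{k-1})$, $v=(y,u)$ and $z=(x,v)$. As in [16], problem **(OCP)** on $[t_0,t_f]$ reads:

Minimize
$$J(z):=\varphi(x(t_f))$$
with respect to $x\in W_{1,\infty}^{n_x}$, $y\in L_\infty^{n_y}$, $u\in L_\infty^{n_u}$, subject to
$$\dot x_1=f_1(x,y,u),\qquad \dot x_j=f_j(x_{j-1},\dots,x_{k-1}),\quad j=2,\dots,k-1,\tag{1.1}$$
$$0=g(x_{k-1}),\tag{1.2}$$
$$D(x(t_0)-x^0)=0,\qquad c(x,y,u)\le0.\tag{1.3}$$

Here $g$ has $n_y$ components and $D$ has $n_x-(k-1)n_y$ rows. We write (1.1) as $\dot x=f(z)$ and define the hidden constraints by $g_{k-1}:=g$ and $g_{j-1}:=g_j'f$. The functions $g_1,\dots,g_{k-1}$ depend on $x$ only, while $g_0$ depends on $z$.

The regularized problem **(OCP$_\varepsilon$)** is obtained by replacing (1.2), and nothing else, with
$$y=\sum_{j=1}^{k-1}\varepsilon^{-j}K_j(t)\,g_j(x).\tag{1.4}$$
For $k=3$ this is a spring $K_2$ with a damper $K_1$. The simplest case is the derivative-free law $\varepsilon^{k-1}y=K_{k-1}g$. The initial values that were fixed by the hidden constraints are now free; prescribed values are discussed in Remark 4.5.

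Given a feasible point $\hat z$ of (OCP), let $\mathcal F_\varepsilon(\rho)$ be the set of feasible points of (OCP$_\varepsilon$) with $\|z-\hat z\|_\infty\le\rho$. Let $V_\varepsilon(\rho)$ be the infimum of $J$ on this set. We say that $\hat z$ *persists* if $V_\varepsilon(\rho)\to J(\hat z)$ as $\varepsilon\to0$ for some $\rho>0$.

Our results concern Lipschitz continuous KKT points with Lipschitz continuous multipliers, under the rank conditions of Section 2. Let $W(t)$ be the Hessian of the Hamilton function with respect to $v$. Consider the complex vectors $d=(d_y,d_u)$ that are tangent to the active mixed constraints and satisfy
$$(i\omega)^{k-1}d_y=\sum_{j=1}^{k-1}(i\omega)^{k-1-j}K_j(t)\,g_{0,v}'(\hat z(t))\,d .$$
The Legendre-Clebsch condition of [16] concerns the case $\omega=0$.

1. Persistence requires $d^*W(t)d\ge0$ for these vectors at all real $\omega$, with finitely many exceptions for each $t$ (Theorem 3.3).
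2. The strict inequality for all $\omega\in\mathbb R\cup\{\infty\}$, with tangency required only for constraints with positive multiplier, is sufficient if the second variation is positive on the critical cone. Values converge with order $\varepsilon$, and almost optimal controls with order $\sqrt\varepsilon$ in $L_2$ (Theorem 4.2). The eigenvalues of the fast dynamics may lie in either half plane and may cross the imaginary axis.
3. If the strict inequality holds at $\omega=0$ and $\omega=\infty$, it can be achieved for all $\omega$ by a derivative-free law for even $k$, and by a law with one derivative for odd $k$ (Theorem 4.4). For odd $k$ this derivative cannot be omitted in general.
4. For undamped mechanical systems the inequality degenerates at the natural frequencies. For a class of such problems of any index $k\ge3$, with quadratic control cost, separated frequencies and no mixed constraints, each frequency contributes a Jacobi condition (Theorem 5.2). No assumption is made on the number or position of the actuators.

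Section 2 contains the assumptions and two auxiliary results. Sections 3 and 4 treat the necessary and the sufficient conditions. Undamped laws are the subject of Section 5, and examples follow in Section 6.

## 2. Preliminaries

Evaluation along $\hat z$ is indicated by $[t]$, and $d^*$ is the conjugate transpose. We put $(A_g,B_g,C_g):=(g'_{0,x},g'_{0,y},g'_{0,u})[t]$ and $I_a(t):=\{l\mid c_l[t]=0\}$. The letter $C$ denotes constants independent of $\varepsilon$, which is always taken sufficiently small. We assume the following.

**(A1)** The functions $f,g,c,\varphi$ are smooth.

**(A2)** The point $\hat z$ is feasible for (OCP) and Lipschitz continuous. There are Lipschitz continuous multipliers $\lambda_f,\lambda_g,\eta$ such that $\mathcal H:=\lambda_f^\top f+\lambda_g^\top g_0+\eta^\top c$ satisfies
$$\dot\lambda_f^\top=-\mathcal H'_x[t],\quad \lambda_f(t_f)^\top=\varphi'[t_f],\quad \mathcal H'_v[t]=0,\quad \eta\ge0,\quad \eta^\top c[t]=0.$$

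**(A3)** The Jacobian of $x\mapsto(g_1(x),\dots,g_{k-1}(x),Dx)$ at $\hat x(t_0)$ is non-singular. For every $t$, the matrix $B_g(t)$ is non-singular, and the rows of $g'_{0,v}[t]$ together with $c'_{l,v}[t]$, $l\in I_a(t)$, are linearly independent.

**(A4)** The $K_j$ are Lipschitz continuous and $K_{k-1}(t)$ is non-singular. For all $t$ and all $\omega\in\mathbb R$ the matrix
$$M(t,\omega):=\big((i\omega)^{k-1}I,\ 0\big)-\sum_{j=1}^{k-1}(i\omega)^{k-1-j}K_j(t)\,\big(B_g(t),\ C_g(t)\big)$$
has rank $n_y$.

Apart from Lipschitz continuity, (A2) is the normal form of the minimum principle [16, Theorem 3.1]. We set $W(t):=\mathcal H''_{vv}[t]$, $I_+(t):=\{l\mid\eta_l(t)>0\}$ and $M(t,\infty):=(I,0)$. The matrix $(1+i\omega)^{1-k}M(t,\omega)$ tends to $M(t,\infty)$ as $|\omega|\to\infty$. After this normalization, $M$ is therefore continuous on $[t_0,t_f]\times\bar{\mathbb R}$, where $\bar{\mathbb R}:=\mathbb R\cup\{\infty\}$ is compact.

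For an index set $\mathcal I$, let $M^{\mathcal I}$ be $M$ with the additional rows $c'_{l,v}[t]$, $l\in\mathcal I$. We write $M^a$ and $M^+$ for $\mathcal I=I_a(t)$ and $\mathcal I=I_+(t)$.

**The fast system.** Put $\xi_j:=\varepsilon^{-j}g_j(x)$ and $K:=(K_1,\dots,K_{k-1})$. Then (1.1) and (1.4) give
$$\dot x=f(z),\qquad \varepsilon\dot\xi=N\xi+b\,g_0(z),\qquad y=K\xi,\tag{2.1}$$
where $N\xi:=(0,\xi_1,\dots,\xi_{k-2})$ and $bh:=(h,0,\dots,0)$. By (A3), for bounded $\xi(t_0)$ and $x(t_0)$ near $\hat x(t_0)$, the equations $g_j(x(t_0))=\varepsilon^j\xi_j(t_0)$ and $D(x(t_0)-x^0)=0$ are equivalent to
$$x(t_0)=\psi_\varepsilon(\xi(t_0)).\tag{2.2}$$
Both $\psi_\varepsilon-\hat x(t_0)$ and $\psi_\varepsilon'$ are $O(\varepsilon)$ on bounded sets. Conversely, (2.1) and (2.2) imply $g_j(x)=\varepsilon^j\xi_j$ on $[t_0,t_f]$ by induction on $j$, and hence (1.4).

Let $\iota(t)y:=(0,\dots,0,K_{k-1}(t)^{-1}y)$, so that $N\iota=0$ and $K\iota=I$. We define
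$$\hat\xi:=\iota\hat y,\qquad \mathcal A:=N+bB_gK,\qquad \mathcal B:=bC_g.$$
For real $\omega$, the map $(\xi,d_u)\mapsto d=(K\xi,d_u)$ is a bijection
$$\{(\xi,d_u)\mid i\omega\xi=\mathcal A(t)\xi+\mathcal B(t)d_u\}\longrightarrow\ker M(t,\omega).\tag{2.3}$$
Indeed, the equation on the left says that $\xi_j=(i\omega)^{k-1-j}\xi_{k-1}$ and $g'_{0,v}d=(i\omega)^{k-1}\xi_{k-1}$. The inverse map is given by $\xi_{k-1}=(i\omega)^{1-k}g'_{0,v}d$ if $\omega\ne0$, and by $\xi=\iota d_y$ if $\omega=0$.

Thus the rank condition in (A4) says that $(i\omega-\mathcal A,\mathcal B)$ has full row rank. It only excludes uncontrollable eigenvalues on the imaginary axis.

**Lemma 2.1.** *For Lipschitz continuous $h_f,h_g,h_c$ there is a Lipschitz continuous $z$ with $x(t_0)=0$ and*
$$\dot x=f'[t]z+h_f,\qquad 0=g_0'[t]z+h_g,\qquad 0=c_l'[t]z+h_{c,l}\quad(l\in I_a(t)).$$

*Proof.* Near any $t_*$ we have $I_a(t)\subset I_a(t_*)$. By (A3), a pseudo-inverse gives there an affine function $v=F(t)x+p(t)$ with Lipschitz coefficients that solves the algebraic equations for every $x$. Glue these functions with a smooth partition of unity and solve the resulting linear ODE. ☐

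**Lemma 2.2.** *For small $\rho$ and $z\in\mathcal F_\varepsilon(\rho)$,*
$$\|\xi-\hat\xi\|_p\le C(\|z-\hat z\|_p+\varepsilon)\qquad(p=2,\infty),$$
$$|x(t_0)-\hat x(t_0)|\le C\varepsilon,\qquad \|x-\hat x\|_\infty\le C(\|v-\hat v\|_2+\varepsilon).$$

*Proof.* Write $\delta\xi=\xi-\hat\xi$ and $\delta z=z-\hat z$. Given $t$, let $T\subset[t_0,t_f]$ be an interval of length $\varepsilon$ with endpoint $t$, and put $m(t)^2:=\varepsilon^{-1}\int_T|\delta z|^2$. Since $|g_0(z)|\le C|\delta z|$, equation (2.1) yields for $\tau\in T$
$$\delta y(\tau)=K(t)e^{N(\tau-t)/\varepsilon}\delta\xi(t)+O\big(m(t)+\varepsilon+\varepsilon|\delta\xi(t)|\big).$$
The matrix $N$ is nilpotent and $K(t)$ is injective on $\ker N$. So $(K(t),N)$ is observable, uniformly in $t$. Taking the mean square over $T$ gives $|\delta\xi(t)|\le C(m(t)+\varepsilon)$, which proves the first estimate. The other two follow from (2.2) and Gronwall's lemma. ☐

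## 3. Necessary conditions

We first show that approximate solutions can be corrected uniformly in $\varepsilon$. For $\zeta=(x,\xi,u)\in W_{1,\infty}\times W_{1,\infty}\times L_\infty$ we write $z=(x,K\xi,u)$ and define
$$\Phi_\varepsilon(\zeta):=\big(x(t_0)-\psi_\varepsilon(\xi(t_0)),\ \dot x-f(z),\ \varepsilon\dot\xi-N\xi-bg_0(z)\big),$$
$$L_\varepsilon\zeta:=\big(x(t_0),\ \dot x-f'[t]z,\ \varepsilon\dot\xi-N\xi-bg_0'[t]z\big).$$
Let $\hat\zeta:=(\hat x,\hat\xi,\hat u)$.

**Lemma 3.1.** *$L_\varepsilon$ has a linear right inverse $R_\varepsilon$ with $\|R_\varepsilon r\|_\infty\le C\|r\|_\infty$.*

*Proof.* The matrix
$$\mathcal M(t):=\begin{pmatrix}\mathcal A&-\mathcal B\mathcal B^\top\\-I&-\mathcal A^\top\end{pmatrix}$$
has no imaginary eigenvalue. For if $\mathcal M(\xi,p)=i\omega(\xi,p)$, then $|\mathcal B^\top p|^2=p^*(\mathcal A-i\omega)\xi=-|\xi|^2$. Hence $\xi=0$ and $p^*(i\omega-\mathcal A,\mathcal B)=0$, so $p=0$.

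Consequently $\frac{d}{ds}-\mathcal M(\tau)$ has a Green's function on $\mathbb R$ with $|\mathcal G(\tau,s)|\le Ce^{-|s|/C}$, uniformly in $\tau$. For $r=(r_0,r_1,r_2)$ let
$$\begin{pmatrix}\xi^\circ\\p\end{pmatrix}(t):=\frac1\varepsilon\int_{t_0}^{t_f}\mathcal G\Big(\tau,\frac{t-\tau}\varepsilon\Big)\begin{pmatrix}r_2(\tau)\\0\end{pmatrix}d\tau,\qquad u:=-\mathcal B^\top p.$$
As $\mathcal M$ is Lipschitz continuous, $\varepsilon\dot\xi^\circ=\mathcal A\xi^\circ+\mathcal Bu+r_2+O(\varepsilon\|r\|_\infty)$.

Put $\xi:=\xi^\circ-\iota B_g^{-1}A_gx$, and determine $x$ from the linear ODE $\dot x=f'[t]z+r_1$, $x(t_0)=r_0$. Then $\zeta$ and $\dot x$ are $O(\|r\|_\infty)$, and $N\xi+bg_0'z=\mathcal A\xi^\circ+\mathcal Bu$. Therefore $L_\varepsilon\zeta=r+O(\varepsilon\|r\|_\infty)$. A Neumann series removes the error. ☐

The next lemma is a uniform version of Robinson's stability theorem [21].

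**Lemma 3.2.** *There is $\rho_0>0$ with the following property. If*
$$\|\tilde\zeta-\hat\zeta\|_\infty\le\rho_0,\qquad \|\Phi_\varepsilon(\tilde\zeta)\|_\infty\le\delta\le\rho_0,\qquad c_l(\tilde z)\le\delta\ \text{ for all }l,$$
*then (OCP$_\varepsilon$) has a feasible point $z$ with $\|z-\tilde z\|_\infty\le C\delta$.*

*Proof.* The map $\Phi_\varepsilon-L_\varepsilon$ contains no derivatives. On the $L_\infty$-ball of radius $\varrho$ about $\hat\zeta$ it has Lipschitz constant $C(\varrho+\varepsilon)$.

Let $\bar z$ be given by Lemma 2.1 with $h_f=0$, $h_g=0$, $h_{c,l}=2$, and put $\bar\zeta:=(\bar x,\iota\bar y,\bar u)$. Then $L_\varepsilon\bar\zeta=O(\varepsilon)$. By compactness there is $\alpha>0$ such that $c_l'[t]\bar z(t)\le-1$ whenever $c_l[t]\ge-\alpha$.

Fix $\ell\ge1$ and set $\zeta_1:=\tilde\zeta+\ell\delta\bar\zeta$. Take $\varrho$ and $\varepsilon$ small in dependence on $\ell$, and $\rho_0$ so small that all points below lie in the ball. Then $\|\Phi_\varepsilon(\zeta_1)\|_\infty\le2\delta$. The contraction principle gives $r$ with $\|r\|_\infty\le4\delta$ such that $\zeta:=\zeta_1+R_\varepsilon r$ solves $\Phi_\varepsilon(\zeta)=0$.

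Where $c_l[t]\ge-\alpha$, we have $c_l(z)\le\delta(C-\ell+C\varrho\ell)$ with $C$ independent of $\ell$. This is non-positive if $\ell$ was chosen large and $\varrho$ small. Elsewhere $c_l(z)\le-\alpha+C\varrho<0$. ☐

Since $\Phi_\varepsilon(\hat\zeta)=O(\varepsilon)$, we obtain for every $\rho>0$ and small $\varepsilon$
$$V_\varepsilon(\rho)\le J(\hat z)+C\varepsilon.\tag{3.1}$$

We now construct oscillating competitors. Fix $t_*$ and let $\mathcal I:=I_a(t_*)$. The matrix $M^{\mathcal I}(t_*,\omega)$ is polynomial in $\omega$ and has full row rank at $\omega=0$ by (A3). It therefore has full row rank for all but finitely many $\omega$. Choose a real $\omega\neq0$ such that the rank is full at both $\omega$ and $2\omega$. On a neighborhood $T$ of $t_*$ this remains true, and $I_a(t)\subset\mathcal I$.

Let $d(t)\in\ker M^{\mathcal I}(t,\omega)$ be Lipschitz continuous with compact support in $T\setminus\{t_0\}$. Let $\xi^{(1)}(t)$ correspond to it under (2.3). With $\theta:=\omega t/\varepsilon$ we have for $F\in\{f,g_0,c\}$
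$$\tfrac12F''_{vv}[t]\big(\operatorname{Re}(de^{i\theta}),\operatorname{Re}(de^{i\theta})\big)=F^{(0)}+\operatorname{Re}(F^{(2)}e^{2i\theta}),$$
where $F^{(0)}:=\frac14F''_{vv}(\bar d,d)$ and $F^{(2)}:=\frac14F''_{vv}(d,d)$.

To compensate the mean values, let $z^{(0)}$ be given by Lemma 2.1 with data $(f^{(0)},g_0^{(0)},c^{(0)})$. To compensate the second harmonic, we solve
$$(2i\omega-\mathcal A)\xi^{(2)}-\mathcal Bu^{(2)}=bg_0^{(2)},\qquad c'_{l,v}d^{(2)}=-c_l^{(2)}\quad(l\in\mathcal I),$$
where $d^{(2)}:=(K\xi^{(2)},u^{(2)})$. By (2.3) the kernel of this linear system has dimension $n_u-|\mathcal I|$ on $T$, so the system is surjective. The pseudo-inverse yields a Lipschitz continuous solution that vanishes where $d$ does. For small $\sigma>0$ define
$$\begin{aligned}
\tilde v&:=\hat v+\sigma\operatorname{Re}(de^{i\theta})+\sigma^2\big(v^{(0)}+\operatorname{Re}(d^{(2)}e^{2i\theta})\big),\\
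\tilde\xi&:=\hat\xi+\sigma\operatorname{Re}(\xi^{(1)}e^{i\theta})+\sigma^2\big(\iota y^{(0)}+\operatorname{Re}(\xi^{(2)}e^{2i\theta})\big),\\
\tilde x&:=\hat x+\sigma^2x^{(0)}+\int_{t_0}^t\operatorname{Re}\Big(\sigma f_v'de^{i\theta}+\sigma^2\big(f_v'd^{(2)}+f^{(2)}\big)e^{2i\theta}\Big).
\end{aligned}$$
The integral is $O(\varepsilon)$ by integration by parts. We have $\tilde y=K\tilde\xi$, and Taylor expansion gives $\Phi_\varepsilon(\tilde\zeta)=O(\sigma^3+\varepsilon)$.

On the support of $d$, the constraints with $l\notin\mathcal I$ remain inactive. In all other cases
$$c_l(\tilde z)=c_l[t]+\sigma^2\big(c_l'z^{(0)}+c_l^{(0)}\big)+O(\sigma^3+\varepsilon).$$
The bracket is continuous and vanishes where $c_l[t]=0$. Hence $c_l(\tilde z)\le o(\sigma^2)+C\varepsilon$ uniformly in $t$, where the first term does not depend on $\varepsilon$. Lemma 3.2 provides a feasible $z$ within distance $o(\sigma^2)+C\varepsilon$ of $\tilde z$.

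By (A2) and the equations for $z^{(0)}$,
$$\varphi'[t_f]x^{(0)}(t_f)=\int\frac d{dt}\big(\lambda_f^\top x^{(0)}\big)=\int\big(\lambda_f^\top f^{(0)}+\lambda_g^\top g_0^{(0)}+\eta^\top c^{(0)}\big)=\frac14\int d^*Wd.$$
Thus $\|z-\hat z\|_\infty\le C(\sigma+\varepsilon)$ and
$$\begin{aligned}
J(z)-J(\hat z)&=\frac{\sigma^2}4\int d^*Wd+o(\sigma^2)+O(\varepsilon),\\
\|v-\hat v\|_2^2&=\frac{\sigma^2}2\int|d|^2+O(\sigma^3+\varepsilon).
\end{aligned}\tag{3.2}$$
This leads to our first main result.

**Theorem 3.3.** *Let (A1)–(A4) hold. Let $t\in[t_0,t_f]$ and $\omega\in\bar{\mathbb R}$ be such that $M^a(t,\omega)$ has full row rank, which for each $t$ excludes at most finitely many $\omega$. Let $d\in\ker M^a(t,\omega)$.*

(i) *If $d^*W(t)d<0$, then $\hat z$ does not persist. More precisely, there is $\kappa>0$ such that*
$$\limsup_{\varepsilon\to0}V_\varepsilon(\rho)\le J(\hat z)-\kappa\rho^2\quad\text{for all small }\rho.$$

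(ii) *Suppose that, for some $\rho,\chi>0$, we have $J(z)\ge J(\hat z)+\chi\|v-\hat v\|_2^2-o(1)$ uniformly on $\mathcal F_\varepsilon(\rho)$ as $\varepsilon\to0$. Then $d^*W(t)d\ge2\chi|d|^2$.*

*Proof.* Kernels of matrices of full row rank vary continuously. So it suffices to treat the dense set of frequencies used above, with $t_*=t$. As $d(\cdot)$ take the orthogonal projection of $d$ onto $\ker M^{\mathcal I}(\cdot,\omega)$, multiplied by a cutoff function supported close to $t$. For (i), use (3.2) with $\sigma=\rho/C$. For (ii), insert (3.2), let $\varepsilon\to0$, divide by $\sigma^2$, let $\sigma\to0$, and shrink the support. ☐

## 4. Sufficient conditions

The second variation of (OCP) is
$$\Omega(z):=\int_{t_0}^{t_f}z^\top\mathcal H''_{zz}[t]z\,dt+x(t_f)^\top\varphi''[t_f]x(t_f).$$
We call $z\in W_{1,2}\times L_2$ *critical* if $x(t_0)=0$ and, almost everywhere,
$$\dot x=f'[t]z,\quad g_0'[t]z=0,\quad c_l'[t]z\le0\ \ (l\in I_a(t)),\quad c_l'[t]z=0\ \ (l\in I_+(t)).$$
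We add two assumptions.

**(A5)** $\Omega(z)>0$ for every critical $z\neq0$.

**(A6)** $d^*W(t)d>0$ for all $t$, all $\omega\in\bar{\mathbb R}$ and all $d\in\ker M^+(t,\omega)\setminus\{0\}$.

We need the strict Kalman-Yakubovich-Popov lemma without any hypothesis on the spectrum. The short proof follows Rantzer [19].

**Lemma 4.1.** *Let $Q$ be real symmetric. Suppose that $w^*Qw>0$ for all complex $w=(\xi,u)\ne0$ such that $\xi=0$, or $i\omega\xi=\mathcal A\xi+\mathcal Bu$ for some real $\omega$. Then there is a real symmetric $X$ for which $w^\top Qw+2\xi^\top X(\mathcal A\xi+\mathcal Bu)$ is positive definite.*

*Proof.* Let $F=(\mathcal A,\mathcal B)$ and $G=(I,0)$. If there is no such $X$, separation gives a positive semidefinite $Z\ne0$ with $\operatorname{tr}(QZ)\le0$ and $FZG^\top+GZF^\top=0$. The last identity implies $(F-G)Z^{1/2}=(F+G)Z^{1/2}U$ with $U$ orthogonal.

Let $e_l$ be an orthonormal complex eigenbasis of $U$ and $w_l:=Z^{1/2}e_l$. Each $w_l$ satisfies $Gw_l=0$, or $Fw_l=i\omega Gw_l$ with real $\omega$. Hence $\operatorname{tr}(QZ)=\sum w_l^*Qw_l>0$, a contradiction. ☐

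For $\gamma>0$ put
$$W_\gamma:=W+\gamma\sum_l\eta_l\,(c_{l,v}')^\top c_{l,v}',\qquad \Omega_\gamma(z):=\Omega(z)+\gamma\int\sum_l\eta_l\,(c_l'[t]z)^2.$$
The set of triples $(t,\omega,d)$ with $|d|=1$ and $d\in\ker M(t,\omega)$ is compact. On it the added term is continuous and non-negative, and where it vanishes (A6) gives $d^*Wd>0$. So we can fix $\gamma$ such that $d^*W_\gamma d>0$ on the whole set.

By (2.3), Lemma 4.1 then applies for each $t$. Its conclusion is open in $t$ and convex in $X$. A partition of unity gives a smooth $X(t)$ and $\beta>0$ with
$$v^\top W_\gamma v+2\xi^\top X(\mathcal A\xi+\mathcal Bu)\ge\beta(|\xi|^2+|u|^2),\qquad v=(K\xi,u).\tag{4.1}$$

Next we expand the objective function. Let $z\in\mathcal F_\varepsilon(\rho)$, $\delta z:=z-\hat z$ and $\sigma:=\|\delta v\|_2$. By (A2),
$$\begin{aligned}
J(z)-J(\hat z)={}&\varphi(x(t_f))-\varphi[t_f]-\varphi'[t_f]\delta x(t_f)+\lambda_f(t_0)^\top\delta x(t_0)\\
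&+\int\big(\mathcal H(z)-\mathcal H[t]-\mathcal H_z'[t]\delta z\big)-\int\lambda_g^\top g_0(z)-\int\eta^\top c(z).
\end{aligned}$$
Here $g_0(z)=\varepsilon\dot\xi_1$. By Lemma 2.2 and integration by parts, the terms with $\lambda_g$ and $\lambda_f(t_0)$ are $O(\varepsilon)$.

Where $\eta_l>0$ we have $c_l[t]=0$, and for small $\rho$
$$-c_l(z)\ge\gamma c_l(z)^2\ge\gamma(c_l'[t]\delta z)^2-C\rho|\delta z|^2.$$
Applying this to one half of the last integral, we obtain
$$J(z)-J(\hat z)\ge\tfrac12\Omega_\gamma(\delta z)+\tfrac12\int|\eta^\top c(z)|-C(\rho\sigma^2+\varepsilon).\tag{4.2}$$

We claim that there are $\rho,\chi,C>0$ such that, for small $\varepsilon$,
$$J(z)\ge J(\hat z)+\chi\|v-\hat v\|_2^2-C\varepsilon\qquad\text{for all }z\in\mathcal F_\varepsilon(\rho).\tag{4.3}$$
We use the familiar argument with normalized sequences, compare [6]. If (4.3) fails, there are $\varepsilon_n\le1/n$ and $z^n\in\mathcal F_{\varepsilon_n}(1/n)$ with
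$$J(z^n)-J(\hat z)<\sigma_n^2/n-n\varepsilon_n .$$
The right side of (4.2) is at least $-C(\sigma^2+\varepsilon)$. So $\sigma_n>0$ for large $n$, and $\varepsilon_n/\sigma_n^2\to0$. Put $z_n:=(z^n-\hat z)/\sigma_n$ and $\xi_n:=(\xi^n-\hat\xi)/\sigma_n$, the subscript now being the sequence index. Then (4.2) gives
$$\limsup\Omega_\gamma(z_n)\le0,\qquad\int|\eta^\top c(z^n)|\le C\sigma_n^2.\tag{4.4}$$

By Lemma 2.2 and (2.1), $x_n$ is bounded in $W_{1,2}$ and $(\xi_n,u_n)$ is bounded in $L_2$. Along a subsequence, $x_n\to x$ uniformly and $(\xi_n,u_n)\rightharpoonup(\xi,u)$. Let $z:=(x,K\xi,u)$. Linearization of (2.1) yields $\dot x=f'z$, $x(t_0)=0$, and
$$\varepsilon_n\dot\xi_n=\mathcal A\xi_n+\mathcal Bu_n+bA_gx_n+o(1)\quad\text{in }L_2.\tag{4.5}$$
In the limit, $0=N\xi+bg_0'z$. The first block of this equation is $g_0'z=0$.

Feasibility gives $c_l'z\le0$ almost everywhere on the set where $c_l[t]=0$. The second part of (4.4) gives $\int\eta^\top c'z=0$. Hence $z$ is critical, and $\Omega_\gamma(z)=\Omega(z)$.

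It remains to control the oscillating parts $\check\xi_n:=\xi_n-\xi$, $\check u_n:=u_n-u$ and $\check v_n:=(K\check\xi_n,\check u_n)$. Subtracting the limit equation from (4.5) shows that
$$\mathcal A\check\xi_n+\mathcal B\check u_n=\varepsilon_n\dot\xi_n+o(1)\quad\text{in }L_2,$$
and this function tends weakly to zero. Since $\|\xi_n\|_\infty\le C/\sigma_n$, integration by parts gives
$$2\int\check\xi_n^\top X(\mathcal A\check\xi_n+\mathcal B\check u_n)=2\varepsilon_n\int\xi_n^\top X\dot\xi_n+o(1)=O(\varepsilon_n/\sigma_n^2)+o(1)\to0.$$
With (4.1) we conclude that
$$\Omega_\gamma(z_n)=\Omega(z)+\int\check v_n^\top W_\gamma\check v_n+o(1)\ge\Omega(z)+\beta\|(\check\xi_n,\check u_n)\|_2^2+o(1).$$
Now (4.4) and (A5) force $z=0$ and $\check v_n\to0$ in $L_2$. This contradicts $\|v_n\|_2=1$ and proves (4.3). Together with (3.1), we have shown our second main result.

**Theorem 4.2.** *Let (A1)–(A6) hold. Then (4.3) is valid and $\hat z$ persists, with*
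$$|V_\varepsilon(\rho)-J(\hat z)|\le C\varepsilon.$$
*Every $z\in\mathcal F_\varepsilon(\rho)$ with $J(z)\le V_\varepsilon(\rho)+\varepsilon$ satisfies*
$$\|x-\hat x\|_\infty+\|y-\hat y\|_2+\|u-\hat u\|_2\le C\sqrt\varepsilon.$$

In regular situations there is no gap between Theorems 3.3 and 4.2.

**Corollary 4.3.** *Let (A1)–(A5) hold, and let $M^a$ have full row rank on $[t_0,t_f]\times\bar{\mathbb R}$. Suppose that every $t$ is a limit of points $t'$ with $I_a(t')\subset I_+(t)$. Then (4.3) is equivalent to (A6).*

*Proof.* Assume (4.3) and let $d\in\ker M^+(t,\omega)$. By the rank condition, $d$ is a limit of vectors in $\ker M^{I_+(t)}(t',\omega)\subset\ker M^a(t',\omega)$. Theorem 3.3(ii) gives $d^*W(t)d\ge2\chi|d|^2$. The converse is Theorem 4.2. ☐

We next ask whether a convergent law exists at all. At $\omega=0$ and $\omega=\infty$, condition (A6) does not involve the $K_j$. It reads
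$$d^\top W(t)d>0\quad\text{if }d\ne0,\ \ c'_{l,v}[t]d=0\ (l\in I_+(t)),\ \text{ and }\ \big(g'_{0,v}[t]d=0\ \text{ or }\ d_y=0\big).\tag{4.6}$$
The first alternative is the strengthened Legendre-Clebsch condition of [16]. The second concerns $\mathcal H''_{uu}$ alone. If the active $c'_{l,u}$ are linearly independent and $\mathcal H''_{uu}$ has a negative direction in their common kernel, then by Theorem 3.3 no law satisfying (A4) converges. Our third main result shows that the intermediate frequencies cause no further obstruction.

**Theorem 4.4.** *Let (A1)–(A3) and (A5) hold, and let (4.6) hold for all $t$. Then there are a Lipschitz continuous non-singular matrix $K_*(t)$ and $\delta>0$ such that the law*
$$\varepsilon^{k-1}y=K_*(t)\,g\quad(k\text{ even}),\qquad\varepsilon^{k-1}y=K_*(t)\,(\delta g+\varepsilon g_{k-2})\quad(k\text{ odd})$$
*satisfies (A4) and (A6). In particular, the conclusions of Theorem 4.2 hold for it.*

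*Proof.* We use two known facts.

- If a symmetric $Q$ is positive definite on $\ker P_1$ and on $\ker P_2$, then $Q+P_1^\top YP_2+P_2^\top Y^\top P_1$ is positive definite for some $Y$ [12, Lemma 3.1].
- A real analytic square matrix on a compact interval can be written as $U\Sigma V^\top$ with analytic orthogonal $U,V$ and diagonal $\Sigma$ [8].

Let $G:=(I,B_g^{-1}C_g)$. By (4.6) and compactness, some $W_\gamma(t)$ is positive definite on $\ker(I,0)$ and on $\ker G(t)$ for all $t$. So for each $t$ there is a real $Y$ with
$$d^*W_\gamma d+2\operatorname{Re}(d_y^*YGd)>0\qquad(d\ne0).\tag{4.7}$$
On the compact set $Z:=\{t\mid C_g(t)=0\}$ one may take $Y=\ell I$ with a large $\ell$. Condition (4.7) is open, and convex in $Y$. A partition of unity and polynomial approximation therefore give a polynomial $Y(t)$ that satisfies (4.7) for all $t$, and $|Y/\ell-I|\le1/4$ on $Z$.

Write $Y=U\Sigma V^\top=SO$ with $S:=U\Sigma U^\top$ symmetric and $O:=UV^\top$ orthogonal. Put $K_*:=OB_g^{-1}$. For real $\omega$, the matrix $M$ is then a non-zero multiple of $(\mu I,0)-OG$, where
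$$\mu=(i\omega)^{k-1}\quad(k\text{ even}),\qquad\mu=\frac{(i\omega)^{k-1}}{\delta+i\omega}\quad(k\text{ odd}).$$
For $\omega\neq0$ the number $\mu$ is not real. Moreover, for $\delta\le1/4$,
$$|\operatorname{Re}\mu|\le\sqrt\delta\,\max(1,|\mu|).\tag{4.8}$$
For even $k$ this is trivial. For odd $k$, use $|\mu|\le|\omega|^{k-2}$ if $|\omega|\le\sqrt\delta$, and $|\operatorname{Re}\mu|\le|\mu|\,\delta/|\omega|$ otherwise.

A unit vector $d\in\ker M$ satisfies $OGd=\mu d_y$, so $|\mu||d_y|\le C$. It follows that
$$\operatorname{Re}(d_y^*YGd)=(\operatorname{Re}\mu)\,d_y^*Sd_y$$
is bounded in modulus by $C\sqrt\delta$. For small $\delta$, (4.7) now shows that $W_\gamma$ is positive definite on $\ker M(t,\omega)$. This also holds at $\omega=\infty$, and (A6) follows.

The rank condition in (A4) fails exactly when some $p\ne0$ satisfies
$$p^*O(t)=\mu(\omega)p^*,\qquad p^*B_g^{-1}C_g=0.\tag{4.9}$$
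For $t\in Z$, the matrix $O^\top$ is within $1/4$ of the symmetric matrix $S/\ell$. Its eigenvalues have modulus one and imaginary part of modulus at most $1/4$. So (4.8) excludes (4.9) on $Z$. By compactness, this property and (A6) survive if $O$ is replaced by $O+\Delta$ with a small constant real matrix $\Delta$.

Let $t\notin Z$, and suppose that (4.9) holds for $O+\Delta$. Then $\mu\neq0$, so $\mu$ is not real and $\operatorname{Re}p$, $\operatorname{Im}p$ are linearly independent. For given $(t,\omega,p)$, the first equation therefore confines $\Delta$ to an affine subspace of codimension $2n_y$. The second confines $p$ to the complex hyperplane orthogonal to a non-zero column of $B_g^{-1}C_g$. Up to scaling of $p$, the triples $(t,\omega,p)$ thus depend on at most $2+2(n_y-2)=2n_y-2$ real parameters.

All these dependences are locally Lipschitz. Hence the exceptional $\Delta$ form a null set, and we choose a small $\Delta$ outside it. ☐

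For the derivative-free law, the eigenvalues of $\mathcal A$ are all $(k-1)$-th roots of the eigenvalues of $K_*B_g$. If $k\ge4$, some of them have positive real part. For even $k\ge 4$, the convergent laws of Theorem 4.4 are thus always unstable.

**Remark 4.5.** Suppose that $(\mathcal A(t),\mathcal B(t))$ is stabilizable for all $t$ and that $I_a(t_0)=\emptyset$. Then Theorems 3.3 and 4.2 remain true with the prescribed initial state $x(t_0)=\psi_\varepsilon(\hat\xi(t_0))$. The lower bound (4.3) is unaffected. In Lemma 3.1 use a Lipschitz continuous stabilizing feedback $u=F(t)\xi^\circ$, whose Green's function is causal. In Lemma 2.1 choose $v(t_0)=0$ when $h_g(t_0)=0$. After a constant shift of $\tilde x$ of size $O(\varepsilon)$, the approximate solutions have the prescribed initial values, and all corrections of $x$ and $\xi$ vanish at $t_0$.

## 5. Undamped regularizations

In mechanics the constraint force usually enters linearly and is absent from the cost. We now treat this structure for arbitrary index. We keep (A1)–(A3), drop (A4), and assume the following.

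**(A7)** We have $k\ge3$, there are no mixed constraints, and the $K_j$ are constant. With $q:=(x_2,\dots,x_{k-1})$, the function $f_2$ is affine in $x_1$, and
$$f=f^0(x)+B_f(q)y+C_f(q)u,\qquad J=\varphi(x(t_f))+\int_{t_0}^{t_f}\big(L(x)+\tfrac12|u|^2\big)dt,$$
where $L$ is smooth and $\varphi'B_f\equiv0$.

The integral can be adjoined to $x_1$. We omit this state and add the integrand to $\mathcal H$. Under (A7), $g_1$ is affine in $x_1$, and the matrices $B_g=g_1'B_f$, $C_g=g_1'C_f$ and $\mathcal A$ are functions of $q$.

**(A8)** Near the path $\hat q$ there is a smooth real-linear isomorphism $T(q)$ onto $\mathbb C^{m_1}\times\dots\times\mathbb C^{m_r}\times\mathbb R^{m_-}$ such that
$$T\mathcal AT^{-1}=\Lambda(q)=\operatorname{diag}\big(i\omega_1(q)I,\dots,i\omega_r(q)I,\Lambda_-(q)\big),$$
where $0<\omega_1<\dots<\omega_r$ and $\Lambda_-+\Lambda_-^\top$ is negative definite.

Damped modes, multiple frequencies and resonances such as $\omega_2=2\omega_1$ are allowed.

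Here $d^*Wd=|d_u|^2$. So the necessary condition of Theorem 3.3 always holds, whereas (A6) fails at each $\omega_j$. A small resonant control produces forces $y$ of order $1/\varepsilon$. We therefore compare $\hat u$ with all nearby controls, without restricting $y$. For $u\in L_2$, let $J_\varepsilon(u)$ be the cost of the solution of (1.1), (1.4) with $x(t_0)=\hat x(t_0)$.

Put $\bar B:=B_fB_g^{-1}$ and introduce
$$p:=\varepsilon\xi,\qquad s:=x-\bar B(q)p_1,\qquad a=(a_1,\dots,a_r,a_-):=T(q)p.$$
Note that $p_1=g_1(x)=\varepsilon\dot p_2$. The vectors $s$ and $x$ have the same component $q$, and $\varphi(x)=\varphi(s)$. Since $(I-\bar Bg_1')B_f=0$,
$$\dot s=(I-\bar Bg_1')(f^0+C_fu)-(\bar B'\dot q)p_1,\qquad\dot p=\varepsilon^{-1}\mathcal Ap+bg_1'(f^0+C_fu).$$
As $\dot q$ is a function of $x=s+\bar Bp_1$, this system has the form
$$\dot s=F(s,p_1)+C_s(q)u,\qquad\dot a=\varepsilon^{-1}\Lambda(q)a+h(s,a)+C_a(q)u,\tag{5.1}$$
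with smooth functions independent of $\varepsilon$. The initial values are $s(t_0)=\hat x(t_0)$ and $a(t_0)=0$.

For $p_1=0$, the first equation is the DAE with $y$ eliminated from $g_0=0$. Let
$$H(t,s,p_1,u):=\lambda_f^\top(F+C_su)+L(s+\bar Bp_1)+\tfrac12|u|^2.$$
Because $\mathcal H_y'[t]=0$, we have $H_s'[t]=-\dot\lambda_f^\top$ and $H'_u[t]=0$. For the same reason, the Hessian of $H$ in $(s,u)$ agrees with that of $\mathcal H$ on $\ker g_0'[t]$.

Write $p_1=\sum_j\operatorname{Re}(E_j(q)a_j)+E_-(q)a_-$. Along $(\hat x,0)$, let $A_j$ be the complex-linear part of $\partial h_j/\partial a_j$, let $C_j$ be the $j$-th block row of $C_a$, and let $Q_j:=\frac12E_j^*H''_{p_1p_1}E_j$. To the $j$-th frequency we assign the form
$$\Omega_j(w):=\int_{t_0}^{t_f}\big(\alpha^*Q_j\alpha+\tfrac12|w|^2\big)dt,\qquad\dot\alpha=A_j\alpha+\tfrac12C_jw,\quad\alpha(t_0)=0,\tag{5.2}$$
where $w\in L_2([t_0,t_f],\mathbb C^{n_u})$. By linear-quadratic theory [20], $\Omega_j$ is positive definite if and only if the Riccati equation
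$$\dot P_j=-P_jA_j-A_j^*P_j-Q_j+\tfrac12P_jC_jC_j^*P_j,\qquad P_j(t_f)=0\tag{5.3}$$
has a bounded solution on $[t_0,t_f]$.

**Lemma 5.1.** *If $\|u-\hat u\|_2\le\sigma$ and $\sigma,\varepsilon$ are small, the solution exists on $[t_0,t_f]$, and*
$$\|x-\hat x\|_\infty\le C(\sigma+\varepsilon),\qquad|J_\varepsilon(u)-J(\hat z)|\le C(\sigma+\varepsilon)^2.\tag{5.4}$$
*Consider a sequence of such controls with $\sigma\to0$ and $\varepsilon/\sigma\to0$. Put $\tilde u:=(u-\hat u)/\sigma$ and $\theta_j:=\varepsilon^{-1}\int_{t_0}^t\omega_j(q)$. Along a subsequence, $\tilde u\rightharpoonup u_0$ and $2e^{-i\theta_j}\tilde u\rightharpoonup w_j$ in $L_2$, and*
$$\frac{2(J_\varepsilon(u)-J(\hat z))}{\sigma^2}=\Omega(z_0)+\sum_j\Omega_j(w_j)+\Big\|\tilde u-u_0-\sum_j\operatorname{Re}(w_je^{i\theta_j})\Big\|_2^2+o(1),\tag{5.5}$$
*where $z_0$ is the critical direction with control $u_0$.*

*Proof.* Let $\delta s:=s-\hat x$ and $\delta u:=u-\hat u$. The function $\hat h:=h(\hat x,0)+C_a(\hat q)\hat u$ is Lipschitz continuous. Put $\tilde a:=a+\varepsilon\Lambda(q)^{-1}\hat h$. As long as $(\delta s,a)$ stays in a fixed small ball, $\dot q$ is bounded and
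$$\dot{\tilde a}=\varepsilon^{-1}\Lambda(q)\tilde a+\big(h(s,a)+C_a(q)u-\hat h\big)+O(\varepsilon).\tag{5.6}$$
The bracket and $\delta\dot s$ are $O(|\delta s|+|a|+|\delta u|)$, and $\operatorname{Re}(\tilde a^*\Lambda\tilde a)\le0$. Gronwall's lemma gives existence on $[t_0,t_f]$ and
$$\|\delta s\|_\infty+\|a\|_\infty\le C(\sigma+\varepsilon).$$
The equation for $a_-$ has a decay rate of order $1/\varepsilon$ and a forcing term bounded in $L_2$. Hence $\|a_-\|_2\le C\varepsilon$.

We expand the cost with the adjoint equation, as in Section 4. The only linear term is
$$\int H'_{p_1}[t]p_1=\varepsilon\int H'_{p_1}[t]\dot p_2=O(\varepsilon(\sigma+\varepsilon)),$$
by integration by parts. Since $H-\frac12|u|^2$ is affine in $u$, we get
$$\begin{aligned}
J_\varepsilon(u)-J(\hat z)={}&\tfrac12\int H''[t](\delta s,p_1,\delta u)^2+\tfrac12\varphi''[t_f](\delta s(t_f))^2\\
&+O\big((\sigma+\varepsilon)^3+\varepsilon(\sigma+\varepsilon)\big).
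\end{aligned}\tag{5.7}$$
This proves (5.4).

Now consider the sequence. Let $\vartheta$ be one of the phases $\theta_j$, $\theta_j+\theta_l$, or $\theta_j-\theta_l$ with $j\ne l$. Then $\varepsilon\dot\vartheta$ is uniformly Lipschitz continuous and bounded away from zero. Integration by parts shows that $e^{\pm i\vartheta}\to0$ weakly$^*$ in $L_\infty$.

By (5.1) and (5.6), the functions $\delta s/\sigma$ and $e^{-i\theta_j}\tilde a_j/\sigma$ are bounded in $W_{1,2}$. Along a subsequence they converge uniformly, to $x_0$ and $\alpha_j$ say. Thus $a_j/\sigma=\alpha_je^{i\theta_j}+o(1)$ uniformly, while $a_-/\sigma\to0$ in $L_2$.

Linearize the equations for these functions and pass to the limit. Every term carrying a factor $e^{\pm i\vartheta}$ times a uniformly convergent coefficient disappears. Hence $x_0$ is the state of $z_0$, and $\alpha_j$ solves (5.2) with $w=w_j$.

In (5.7), divided by $\sigma^2$, there is no product of $p_1$ and $\delta u$. The product of $\delta s$ and $p_1$ has limit zero, and
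$$\sigma^{-2}\int p_1^\top H''_{p_1p_1}p_1\to\sum_j\int\alpha_j^*Q_j\alpha_j .$$
The left side of (5.5) therefore equals
$$\Omega(z_0)+\sum_j\Omega_j(w_j)+\|\tilde u\|_2^2-\|u_0\|_2^2-\tfrac12\sum_j\|w_j\|_2^2+o(1).$$
Expanding the square in (5.5) gives the same expression. ☐

We arrive at our last main result.

**Theorem 5.2.** *Let (A1)–(A3), (A7) and (A8) hold.*

(i) *Suppose that some $\Omega_j$ takes a negative value. Then there are $\kappa,\rho_0>0$ such that, whenever $\rho\le\rho_0$ and $\varepsilon\le\rho_0\rho$, some control satisfies*
$$\|u-\hat u\|_\infty\le\rho,\qquad J_\varepsilon(u)\le J(\hat z)-\kappa\rho^2.$$

(ii) *Suppose that (A5) holds and that (5.3) has a bounded solution for every $j$. Then there are $\rho,\chi>0$ such that, for small $\varepsilon$,*
$$J_\varepsilon(u)\ge J(\hat z)+\chi\|u-\hat u\|_2^2-C\varepsilon^2\qquad\text{if }\|u-\hat u\|_2\le\rho.$$
*Moreover, $J_\varepsilon$ attains its minimum on this ball, and every minimizer $u_\varepsilon$ satisfies*
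$$\|u_\varepsilon-\hat u\|_2+\|x_\varepsilon-\hat x\|_\infty\le C\varepsilon,\qquad|J_\varepsilon(u_\varepsilon)-J(\hat z)|\le C\varepsilon^2.$$

*Proof.* (i) Choose a continuous $w$ with $\Omega_j(w)<0$ and $\|w\|_\infty,\|w\|_2\le1$. Append $\dot\theta_j=\omega_j(q)/\varepsilon$, $\theta_j(t_0)=0$ to (5.1), and set $u:=\hat u+\rho\operatorname{Re}(we^{i\theta_j})$. By the a priori bound in the proof of Lemma 5.1, this defines a control on $[t_0,t_f]$.

Along any sequence with $\sigma=\rho\to0$ and $\varepsilon/\rho\to0$, we have $u_0=0$, $w_j=w$, and $w_l=0$ for $l\ne j$. So (5.5) tends to $\Omega_j(w)$. The claim follows with $\kappa=|\Omega_j(w)|/4$.

(ii) If the first inequality fails, there are controls $u_n$ with $\sigma_n:=\|u_n-\hat u\|_2\to0$, and $\varepsilon_n\to0$, such that
$$J_{\varepsilon_n}(u_n)-J(\hat z)<\sigma_n^2/n-n\varepsilon_n^2 .$$
By (5.4), $\sigma_n>0$ for large $n$ and $\varepsilon_n/\sigma_n\to0$. The terms on the right of (5.5) are non-negative, and the left side has upper limit at most zero. Hence $u_0=0$, all $w_j=0$, and $\|\tilde u\|_2\to0$. This contradicts $\|\tilde u\|_2=1$.

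For fixed $\varepsilon$ the system is affine in $u$, so weak convergence of controls in the ball implies uniform convergence of states. Thus $J_\varepsilon$ is weakly lower semicontinuous and attains its minimum. By (5.4), $J_\varepsilon(\hat u)\le J(\hat z)+C\varepsilon^2$. The remaining estimates follow from this, the first inequality, and (5.4). ☐

## 6. Examples

**6.1. A chain of integrators.** For any $k\ge2$ and a smooth function $a(t)$, consider the problem

Minimize
$$\frac12\int_0^1\big(u^2+2a(t)\,y(u-y)\big)\,dt$$
subject to
$$\dot x_1=u-y,\qquad\dot x_j=x_{j-1}\quad(j=2,\dots,k-1),\qquad0=x_{k-1}.$$

Time and the integral are adjoined as states. The DAE forces $y=u$, so $\hat y=\hat u=0$ is the unique global minimizer for every $a$. Assumptions (A1)–(A5) and (4.6) hold for all laws below.

With $\mu:=(i\omega)^{k-1}\big/\sum_j(i\omega)^{k-1-j}K_j$, the kernel of $M$ is spanned by $d=(1,1+\mu)$, and
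$$d^*Wd=|1+\mu|^2+2a\operatorname{Re}\mu.$$

*Stability is not sufficient.* Let $k=3$, $a=1$ and $y=x_2/\varepsilon^2+x_1/\varepsilon$. The matrix $\mathcal A$ has the stable characteristic polynomial $s^2+s+1$. At $\omega=1$ we find $\mu=(i-1)/2$ and $d^*Wd=-1/2$. The minimizer does not persist.

*Stability is not necessary.* For the same problem take the negative spring $y=-x_2/\varepsilon^2$. Then $\mu=\omega^2\ge0$, so (A6) holds and the minimizer persists.

*The parity of the index matters.* For even $k$, every derivative-free law has imaginary $\mu$, and the minimizer persists for every $a$. Now let $k$ be odd, and let $a$ take both values $1$ and $-3$. For a derivative-free law $K_{k-1}(t)$ has constant sign, so $\mu$ runs through the same real half-line for all $t$. We have $d^*Wd=-2$ both for $(\mu,a)=(-1,1)$ and for $(\mu,a)=(1,-3)$. So no such law converges, and the derivative in Theorem 4.4 is needed.

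*The order $\varepsilon$ in Theorem 4.2 cannot be improved.* Let $k=2$, $a=0$ and $y=x_1/\varepsilon$, and add $x_1(1)$ to the cost. Take $x_1(0)=0$, and $u=-\sigma$ on $[1-\varepsilon,1]$ with $u=0$ before. The cost is $\varepsilon\big(\sigma^2/2-\sigma(1-e^{-1})\big)$, which is negative for small $\sigma>0$.

**6.2. Mechanical systems.** Let $G=g'$ and consider
$$\ddot q=F_0(q)-G(q)^\top y+C_f(q)u,\qquad y=\varepsilon^{-2}g(q),$$
with a cost as in (A7) and $L=L(q)$. Let $GG^\top$ have simple eigenvalues $\omega_j^2$ with smooth unit eigenvectors $e_j$. Differentiation in a direction $\nu$ gives
$$\omega_j\,\omega_j'\nu=e_j^\top g''(\nu,G^\top e_j).\tag{6.1}$$
The velocity block of $\bar B$ is $G^+:=G^\top(GG^\top)^{-1}$. We may take $a_j=\omega_j^{-3/2}e_j^\top p_1+i\omega_j^{-1/2}e_j^\top p_2$, so that $E_j=\omega_j^{3/2}e_j$ and $C_j=\omega_j^{-3/2}e_j^\top GC_f$.

The equation for $p_1$ contains $g''(\dot q,\dot q)$, where $\dot q=s_1+G^+p_1$. By (6.1), the map $\partial h_j/\partial a_j$ multiplies $\operatorname{Re}a_j$ by $(2-\frac32)\dot\omega_j/\omega_j$ and $\operatorname{Im}a_j$ by $-\frac12\dot\omega_j/\omega_j$. It is antilinear, so $A_j=0$.

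With $n=G^+p_1$, the part of $F$ that is quadratic in $p_1$ is $-G^+g''(n,n)-((G^+)'n)p_1$. It lies in $\ker G$, because $GG^+=I$. Let $\bar\lambda$ be the orthogonal projection onto $\ker G$ of the velocity component of $\lambda_f$. Inserting $p_1=E_j$ and using (6.1), we obtain $Q_j=-\omega_j'\bar\lambda$. This is the force of [22, 23] paired with the adjoint. Equation (5.3) becomes the scalar equation
$$\dot P_j=\omega_j'(\hat q)\bar\lambda+\frac{|C_f^\top G^\top e_j|^2}{2\omega_j^3}\,P_j^2,\qquad P_j(t_f)=0.\tag{6.2}$$

For an explicit case, take $q\in\mathbb R^2$ on $[0,t_f]$, starting at rest at the origin, with
$$g=e^{-q_1}q_2,\quad F_0=(-1,0)^\top,\quad C_f=(1,1)^\top,\quad L=0,\quad\varphi=-(\dot q_1+q_2\dot q_2).$$
On the DAE, $q_2=0$ and $\ddot q_1=u-1$, so $J=\int(\frac12u^2-u+1)\,dt$. For every $t_f$ the unique global minimizer is $\hat u=1$, $\hat q=0$, and (A5) holds.

Here $\omega_1=1$, $\omega_1'=(-1,0)$ and $\bar\lambda=(-1,0)^\top$. Thus (6.2) reads $\dot P=1+P^2/2$, and
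$$P(t)=-\sqrt2\tan\frac{t_f-t}{\sqrt2},\qquad\Omega_1=\int_0^{t_f}\big(2|\dot\alpha|^2-|\alpha|^2\big)dt.$$
For $t_f<\pi/\sqrt2$, the elastic problem has local minimizers within $O(\varepsilon)$ of $\hat u$. For $t_f>\pi/\sqrt2$, the choice $\alpha=\sin(\pi t/(2t_f))$ makes $\Omega_1$ negative. Then every $L_\infty$-neighborhood of $\hat u$ contains controls that improve on $\hat u$ by an amount that does not vanish as $\varepsilon\to0$.

## 7. Conclusions

For Lipschitz continuous KKT points of Hessenberg problems of any index that satisfy the rank conditions and have positive second variation, persistence under the law (1.4) is governed by a Legendre-Clebsch condition over the whole frequency axis. In its strict form, only the two ends of the axis restrict the problem. The frequencies in between can be handled by choosing the law, with at most one derivative of the constraint. For the undamped problems of Section 5, each natural frequency adds a Riccati equation to that of [16].

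All results are local. Theorem 4.2 concerns almost minimizers and does not assert that the infimum is attained. We have not treated pure state constraints, borderline cases other than that of Section 5, or the extension of Theorem 5.2 to mixed constraints and crossing frequencies.
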